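# Minimax Rates and Debiased Inference for Endogenous Continuous Treatments with Estimated Control Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact minimax rate for the average structural function in the nonseparable triangular model, where the control variable is an unknown conditional distribution function. The rate is the slower of the one-dimensional regression rate and a new first-stage term. It holds for any number of instruments with an unknown smooth density. The optimal estimator replaces powers of the control variable by the largest treatment among units with nearly equal instruments. We also find the exact rate when the first stage is an arbitrary machine learner of known accuracy. Accuracy $n^{-1/4}$ is then never enough for the regression rate. For a twice differentiable curve, the sharp requirement is $n^{-3/10}$ in a partial $L_2$ norm and $n^{-2/5}$ in the integrated norm. Finally, we give a debiased estimator that allows high-dimensional controls and has the same limit distribution as if the control variable were observed.

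**Keywords:** Average structural function, control function, generated regressor, minimax rate.

**JEL Classification:** C14, C26, C55

## 1 Introduction

We determine the cost of not knowing the control variable when estimating the effect of an endogenous continuous treatment. The setting is the triangular model of Imbens and Newey (2009),
$$Y=g(T,\varepsilon),\qquad T=\chi(Z,V).$$
The $d$ instruments $Z$ are independent of $(\varepsilon,V)$, and $\chi$ is increasing in the scalar $V$. Neither equation is separable, and $\varepsilon$ may have any dimension. The target is the *average structural function* $\beta_t=\mathbb E[g(t,\varepsilon)]$ of Blundell and Powell (2003). The treatment is unconfounded given the *control variable* $V=F(T|Z)$, where $F$ is the conditional distribution function of $T$.

If $V$ were observed, the double debiased machine learning (DML) method of Colangelo and Lee (2023) would apply. A curve with $s$ derivatives could then be estimated at the *oracle rate* $n^{-s/(2s+1)}$. In fact $V$ must be learned from a $d$-dimensional first stage, and Colangelo and Lee close by asking for a DML estimator that accounts for this step. Behind their problem lies a more basic one. When can any method reach the oracle rate, and what is the best rate when none can?

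Our main result answers this question. Let $F$ have $\alpha$ derivatives in the instruments and $\alpha_T\le s+1$ derivatives in the treatment, and let the outcome regression be sufficiently smooth in $V$. The minimax rate is
$$r_n=\max\Big\{n^{-\frac{s}{2s+1}},\ n^{-\frac{4\sigma\alpha}{2(2\sigma+1)\alpha+(\sigma+1)d}}\Big\},\qquad \sigma=\max\{s,\,2\alpha_T-1\}.\tag{1.1}$$
For example, let $s=\alpha=\alpha_T=2$. The oracle rate $n^{-2/5}$ is attainable if and only if $d\le8$. At $d=8$ the first stage itself can only be learned at the rate $n^{-1/6}$.

The optimal estimator rests on two observations. First, among $l+1$ units with the same instruments, the largest treatment has distribution function $F^{l+1}$. Moments of $V$ can therefore be estimated from maxima of treatments. Second, the moment restrictions survive any reweighting of the instruments. Weighting by a power of their density turns the required moments into polynomial functionals, so this density is never estimated.

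Our second result treats a first stage produced by any learner with error $\delta$. The exact cost is $\delta^{2s/(s+1)}$ when the error is measured at each treatment value, as in the partial $L_2$ norm of Colangelo and Lee. It is $\delta^{2s/(s+2)}$ when the error is integrated over treatment values. The familiar remainder $\delta^2$ is unattainable in both cases, because the second-order bias is the *derivative in the treatment* of the squared first-stage error. Our third result supplies the requested DML estimator, with high-dimensional controls.

**Related literature:** Imbens and Newey (2009) give rates for a two-step series estimator that inherit the first-stage error. Newey, Powell and Vella (1999) treat the separable model. Mammen, Rothe and Schienle (2012) and Lee (2018) expand kernel estimators with generated regressors, in which first-stage bias enters at first order. The remainder of Mammen, Rothe and Schienle contains the squared first-stage error divided by a bandwidth. Theorem 3.2 shows that such a term is unavoidable for generic learners. Hahn and Ridder (2013) and Escanciano and Pérez-Izquierdo (2026) study root-$n$ parameters. Sunada (2026) combines a nonseparable first stage with a separable outcome equation. To our knowledge, no lower bound reflecting the first stage was available for the fully nonseparable model.

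Several of our tools are borrowed. Density weighting goes back to Powell, Stock and Stoker (1989). Lemma 1 adapts the estimator of a cubic functional in Kerkyacharian and Picard (1996). Higher-order estimators and mixture lower bounds were developed by Robins et al. (2008, 2009), and Bonvini and Kennedy (2022) apply the former to unconfounded continuous treatments. Close pairs and small clusters of design points play a similar role in Shen et al. (2020). The formulation of Theorem 3.2 follows Balakrishnan, Kennedy and Wasserman (2023).

Section 2 defines the model and the estimator. Section 3 gives the minimax rates, and Section 4 treats inference. The Appendix contains the proofs.

## 2 Setup and estimation

We observe $n$ i.i.d. copies of $(Y,T,Z)$, with $T$ scalar and $Z\in[0,1]^d$. Fix a treatment value $t$ and put $\mathcal T=[t-1,t+1]$. Fix integers $s\ge1$ and $\kappa\ge\max\{s+1,4\}$, and a constant $M$.

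**Assumption 2.1.**

(a) (Triangular model) $Y=g(T,\varepsilon)$ and $T=\chi(Z,V)$, where $(\varepsilon,V)$ is independent of $Z$, $V$ is uniform on $[0,1]$, and $\chi(z,\cdot)$ is strictly increasing.

(b) $|Y|\le M$, and $F(\cdot|z)$ has a density $f(\cdot|z)\le M$.

(c) (Common support) On $\mathcal T\times[0,1]$, $(T,V)$ has a density between $1/M$ and $M$.

(d) The function $\gamma(\tau,v)=\mathbb E[g(\tau,\varepsilon)|V=v]$ has continuous derivatives $\partial_\tau^i\partial_v^l\gamma$ bounded by $M$ on $\mathcal T\times[0,1]$, for $i\le s$ and $l\le\kappa$.

Part (a) gives $V=F(T|Z)$, $\mathbb E[Y|T,Z]=\gamma(T,V)$, and $\beta_t=\int_0^1\gamma(t,v)\,dv$.

For a function on $[0,1]^d$ with $\alpha$ continuous derivatives, let $\|\cdot\|_\alpha$ be the largest supremum norm of its partial derivatives of order at most $\alpha$. Write $\rho=\alpha/d$.

**Assumption 2.2 (Smooth first stage).** The integers $\alpha$ and $\alpha_T$ satisfy $1\le\alpha\le\kappa/4$ and $1\le\alpha_T\le s+1$. The instruments have an unknown density $p\ge1/M$ with $\|p\|_\alpha\le M$. For $\tau\in\mathcal T$, $\|F(\tau|\cdot)\|_\alpha\le M$. If $\alpha_T\ge2$, then $F(\cdot|z)$ has $\alpha_T$ derivatives bounded by $M$ on $\mathcal T$.

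We use the following identity, familiar from probability weighted moments. For a compactly supported $C^1$ function $\psi$ and an integer $l\ge0$, integration by parts gives
$$
\begin{aligned}
\mathbb E[\psi(T)V^l|Z=z]&=-\frac1{l+1}\int\psi'(\tau)F(\tau|z)^{l+1}d\tau\\
&=\frac1{l+1}\mathbb E\Big[\psi\big(\max_{u\le l+1}T_u\big)\,\Big|\,Z_1=\dots=Z_{l+1}=z\Big].
\end{aligned}\tag{2.1}
$$

Let $K$ be a symmetric $C^1$ density that is positive exactly on $(-1,1)$. Put $K_h=K(\cdot/h)/h$ and $\psi_i(\tau)=K_h(\tau-t)\{(\tau-t)/h\}^i$.

**Estimation procedure:**

**Step 1.** (Strata) Obtain a rough estimate $W=W(Z)\in[0,1]$ of $F(t|Z)$. For a constant $L\ge1$, put $b=1/\lfloor L^{-1}h^{-s/\kappa}\rfloor$. Partition $[0,1]$ into intervals $I_j$ of length $b$ with left endpoints $v_j$. Let $q_j(\tau,v)$ be the vector of monomials $\{(\tau-t)/h\}^i\{(v-v_j)/b\}^l$, for $0\le i<s$ and $0\le l<\kappa$.

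**Step 2.** (Moments) For a weight $\mu(Z)$ specified below, define
$$
\begin{aligned}
G_j&=b^{-1}\mathbb E\big[\mu(Z)\mathbf 1\{W\in I_j\}K_h(T-t)\,q_j(T,W)\,q_j(T,V)'\big],\\
y_j&=b^{-1}\mathbb E\big[\mu(Z)\mathbf 1\{W\in I_j\}K_h(T-t)\,q_j(T,W)\,Y\big].
\end{aligned}
$$
Expand $q_j(T,V)$ in powers of $V$. Each entry becomes a known linear combination of moments
$$m(a)=\mathbb E[\mu(Z)\,a(W)\,\psi_i(T)\,R],\qquad i\le2s-2,\quad R\in\{Y,1,V,\dots,V^{\kappa-1}\},\tag{2.2}$$
with known functions $|a|\le\mathbf 1_{I_j}$. Substitute the estimators $\hat m(a)$ of Section 2.1 to obtain $\hat G_j$ and $\hat y_j$.

**Step 3.** (Integration) Let $e=b^{-1}\int_{I_j}q_j(t,v)\,dv$, which does not depend on $j$. Set
$$\hat\beta_t=b\sum_je'\hat G_j^{-1}\hat y_j,$$
or $\hat\beta_t=0$ if some $\hat G_j$ is singular.

**Remark 2.1.** This is a local polynomial regression of $Y$ on the true $(T,V)$, with $(T,W)$ as instruments. The estimate $W$ is never used as a regressor, so it may converge much more slowly than $\hat\beta_t$.

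### 2.1 Moments of the control variable

**Machine-learned first stage.** Let $\hat F(\tau|z)\in[0,1]$ be trained on a separate sample, and treat it as fixed. Take $\mu=1$ and $W=(2h)^{-1}\int_{t-h}^{t+h}\hat F(\tau|Z)d\tau$. Let $\hat m(a)$ be the sample mean of $a(W)\varphi$. For $R=Y$ we use $\varphi=\psi_i(T)Y$. For $R=V^l$ we linearize the first line of (2.1) at $\hat F=\hat F(\tau|Z)$:
$$\varphi=-\int\psi_i'(\tau)\Big\{\frac{\hat F^{l+1}}{l+1}+\hat F^{l}\big(\mathbf 1\{T\le\tau\}-\hat F\big)\Big\}d\tau.\tag{2.3}$$

**Smooth first stage.** Here we use the second line of (2.1). No two units have equal instruments, so we construct signed weights that imitate exact ties.

Call $k$ *dyadic* if $k=2^{du}$ for an integer $u\ge0$, and partition $[0,1]^d$ into $k$ equal cubes. Let $P_k$ be the projection in Lebesgue $L_2$ onto functions that are polynomials of degree less than $\alpha$ on each cube. Denote its kernel by $\Pi_k$.

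Let $k_0$ be the smallest dyadic number that is at least $n$. For dyadic $k\in[k_0,k_0^2]$, let $k'$ be the smallest dyadic number that is at least $(k_0k)^{1/2}$. For $S\subset\{1,\dots,\kappa\}$, put $k_S=k$ if $|S|\le2$ and $k_S=k'$ if $|S|=3$. Define
$$\mathcal K_k(z_1,\dots,z_\kappa)=\sum_{|S|\le3}\int\prod_{u\in S}(\Pi_{k_S}-\Pi_{k_0})(z,z_u)\prod_{u\notin S}\Pi_{k_0}(z,z_u)\,dz.$$
This function vanishes unless all its arguments lie in one $k_0$-cube $Q$. For such a cube, put
$$\mathcal E_Q(f_1,\dots,f_\kappa)=\int_{Q^\kappa}\mathcal K_k\prod_uf_u(z_u)\,dz_1\cdots dz_\kappa-\int_Q\prod_uf_u(z)\,dz.$$

**Lemma 1 (Approximate ties).** *For a constant $C$ depending only on $(\alpha,d,\kappa)$:*

(a) $\int_{Q^\kappa}\mathcal K_k^2\le Ck\,k_0^{\kappa-3}$;

(b) $|\mathcal E_Q|\le Ck_0^{-1}k^{-2\rho}\prod_u\|f_u\|_\alpha$;

(c) $|\mathcal E_Q|\le Ck_0^{-1}k^{-\rho}\|f_{u_0}\|_\infty\prod_{u\ne u_0}\|f_u\|_\alpha$ *for every index $u_0$.*

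Split the sample in half. Let $W$ be the histogram regression of $\mathbf 1\{T\le t\}$ on $Z$ in the first half, using a dyadic number of cubes of order $(n/\log n)^{d/(d+2)}$. Let $\mathbb U_k(a,\psi)$ be the average, over ordered $\kappa$-tuples of distinct observations in the second half, of
$$\mathcal K_k(Z_1,\dots,Z_\kappa)\,a(W(Z_1))\,\varphi,\qquad
\varphi=\begin{cases}\psi(T_1)Y_1,&R=Y,\\ \psi(\max_{u\le l+1}T_u)/(l+1),&R=V^l.\end{cases}\tag{2.4}$$
This statistic estimates (2.2) with $\mu=p^{\kappa-1}$ and with $\psi$ in place of $\psi_i$.

Smoothness of $F$ in the treatment is exploited by combining several bandwidths. If $\rho\ge1/2$, then $r_n$ is the oracle rate for every $\alpha_T$, and we proceed as if $\alpha_T=1$. Let $h=r_n^{1/s}$, and let $H_*$ be the first member of $h,2h,4h,\dots$ that is at least $r_n^{1/\sigma}$. For each member $H\le H_*$:

- let $k(H)$ be the smallest dyadic number that is at least $\max\{n,\,n^2r_n^2H^2/H_*\}$;
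- let $\psi_i^H$ be the product of $K_H(\cdot-t)$ and a polynomial of degree at most $\kappa s$ that has the same moments as $\psi_i$ up to order $\kappa s$.

Then $\psi_i^h=\psi_i$. We set
$$\hat m(a)=\mathbb U_{k(H_*)}(a,\psi_i^{H_*})+\sum_{h<H\le H_*}\mathbb U_{k(H)}\big(a,\psi_i^{H/2}-\psi_i^H\big).\tag{2.5}$$
When $\sigma=s$, only the first term is present.

## 3 Asymptotic theory

The same high-level conditions cover both constructions.

**Lemma 2.** *Let Assumption 2.1 hold and $h\to0$. Let $W(\cdot)$ be nonrandom and let $\mu$ lie between two positive constants. Suppose that:*

*(i) $|W-F(t|Z)|\le\eta_nb+D(Z)$, where $\eta_n\to0$, $0\le D\le1$, and $\mathbb ED^2\le h^{s+1}$;*

*(ii) each $\hat m(a)$ is linear in $a$, and for a measure $\nu$ on $[0,1]$ with mass at most $C_0$,*
$$|\mathbb E\hat m(a)-m(a)|\le h^s\int|a|\,d\nu,\qquad \operatorname{var}\hat m(a)\le h^{2s}\int a^2d\nu.$$

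*Then, for a constant $C$ that does not depend on $L$ and for all large $n$,*
$$P\big(|\hat\beta_t-\beta_t|>CL^\kappa h^s\big)\le CL^{-2\kappa},$$
*uniformly over the distributions satisfying these conditions.*

Fix $\epsilon\in(0,1/4)$. For a model $\mathcal P$, define the minimax risk
$$\mathfrak R_n(\mathcal P)=\inf\Big\{r:\ \sup_{P\in\mathcal P}P(|\tilde\beta-\beta_t|>r)\le\epsilon\text{ for some estimator }\tilde\beta\Big\}.$$
It is the smallest half-length of a fixed-length confidence interval with uniform coverage $1-\epsilon$. Below, $M$ exceeds a constant that depends only on the smoothness orders and $d$.

**Theorem 3.1 (Minimax rate).** *Let $\mathcal P$ consist of the distributions satisfying Assumptions 2.1 and 2.2. Then $\mathfrak R_n(\mathcal P)\asymp r_n$, with $r_n$ given in (1.1). The rate is attained by $\hat\beta_t$ with the moments (2.5) and a sufficiently large constant $L$. In particular, the oracle rate is attainable if and only if*
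$$\frac\alpha d\ \ge\ \frac{s(\sigma+1)}{4\sigma(s+1)-2s}.$$

When $\sigma=s$, the threshold is $(s+1)/(4s+2)$. When $\alpha_T=\alpha$, the proof gives the same rate for the class in which all partial derivatives of $F$ in $(\tau,z)$ up to order $\alpha$ are bounded. The lower bound uses uniformly distributed instruments and holds for every fixed $\kappa$. Neither knowledge of $p$ nor further smoothness in the control variable improves the rate.

### 3.1 Machine-learned first stage

We now drop Assumption 2.2. The estimator receives a function $\hat F$ and a bound on its error $\Delta(\tau)=\hat F(\tau|Z)-F(\tau|Z)$. Let $\mathcal P_{\rm par}(\delta)$ and $\mathcal P_{\rm int}(\delta)$ consist of the pairs $(P,\hat F)$ satisfying Assumption 2.1 and, respectively,
$$\sup_{\tau\in\mathcal T}\mathbb E\Delta(\tau)^2\le\delta^2,\qquad\int_{\mathcal T}\mathbb E\Delta(\tau)^2d\tau\le\delta^2.$$

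**Theorem 3.2 (Partial and integrated $L_2$ norms).** *Let $d\ge2$ and $\delta=\delta_n\to0$. Then*
$$\mathfrak R_n(\mathcal P_{\rm par}(\delta))\asymp n^{-\frac s{2s+1}}+\delta^{\frac{2s}{s+1}},\qquad
\mathfrak R_n(\mathcal P_{\rm int}(\delta))\asymp n^{-\frac s{2s+1}}+\delta^{\frac{2s}{s+2}}.$$
*Both rates are attained by $\hat\beta_t$ with the moments (2.3).*

In the partial norm, the oracle rate requires $\delta\lesssim n^{-(s+1)/(4s+2)}$. This is stricter than $n^{-1/4}$ for every $s$, although the target converges more slowly than root-$n$. In the integrated norm with $s=2$, the first-stage error passes through at first order, whatever estimator is used.

Table 1 compares the exponents for a Lipschitz first stage. Its second row inserts the regression rate of the first row into Theorem 3.2.

**Table 1.** Exponents $x$ in the rate $n^{-x}$, for $s=2$ and $\alpha=\alpha_T=1$.

| Number of instruments $d$ | 1 | 2 | 3 | 5 | 10 |
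|---|---|---|---|---|---|
| First stage $F$ | 1/3 | 1/4 | 1/5 | 1/7 | 1/12 |
| $\beta_t$, using only the partial $L_2$ guarantee | 2/5 | 1/3 | 4/15 | 4/21 | 1/9 |
| $\beta_t$, minimax | 2/5 | 2/5 | 2/5 | 8/25 | 1/5 |

## 4 DML inference with high-dimensional controls

Let $X$ be a subvector of $Z$ that also enters the outcome equation. The dimensions of $X$ and $Z$ are unrestricted. Put
$$\gamma(\tau,x,v)=\mathbb E[g(\tau,x,\varepsilon)|X=x,V=v],\qquad\beta_t=\mathbb E[g(t,X,\varepsilon)],\qquad\lambda(x,v)=1/f_{T|XV}(t|x,v).$$

**Assumption 4.1.** (a) $Y=g(T,X,\varepsilon)$ and $T=\chi(Z,V)$, with $\chi(z,\cdot)$ strictly increasing. The variable $V$ is uniform and independent of $Z$, and $\varepsilon$ is independent of $Z$ given $(X,V)$. (b) Assumption 2.1(b) holds and $\operatorname{var}(Y|T,Z)\ge1/M$. (c) On $\mathcal T$, $f_{T|XV}(\cdot|x,v)$ is $M$-Lipschitz with values in $[1/M,M]$, and $\gamma(\cdot,x,v)$ has two derivatives bounded by $M$.

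Use cross-fitting with a fixed number of folds of equal size. Outside each fold, obtain estimators $\hat F\in[0,1]$ of $F$, $\hat\gamma(x,v)$ of $\gamma(t,x,v)$, and $\hat\lambda(Z)$ of $\lambda(X,F(t|Z))$. Require $|\hat\gamma|$, $|\partial_v\hat\gamma|$ and $|\hat\lambda|$ to be at most $M$. With $\hat\Gamma(x,v)=\int_0^v\hat\gamma(x,w)dw$, let $\check\beta_t$ be the sample mean of
$$\hat\phi=\hat\Gamma(X,1)+\hat\lambda(Z)\Big[K_h(T-t)Y+\int K_h'(\tau-t)\Big\{\hat\Gamma(X,\hat F)+\hat\gamma(X,\hat F)\big(\mathbf 1\{T\le\tau\}-\hat F\big)\Big\}d\tau\Big].$$
Let $\hat{\mathsf V}_t$ be $h$ times the sample variance of $\hat\phi$. Put $\bar\Delta^2=(2h)^{-1}\int_{t-h}^{t+h}\Delta(\tau)^2d\tau$. Holding the fitted functions fixed, define
$$e_F^2=\mathbb E\bar\Delta^2,\quad e_\gamma^2=\mathbb E\{\hat\gamma(X,V)-\gamma(t,X,V)\}^2,\quad e_\lambda^2=\mathbb E\big[K_h(T-t)\{\hat\lambda(Z)-\lambda(X,V)\}^2\big].$$

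**Theorem 4.1 (Asymptotic normality).** *Let Assumption 4.1 hold, $h\to0$ and $nh\to\infty$. In each fold, suppose that $e_\gamma+e_\lambda=o_p(1)$ and*
$$\sqrt{nh}\,\big\{(e_\gamma+h)(e_\lambda+h)+e_F^2/h\big\}=o_p(1).$$
*Then*
$$\check\beta_t-\beta_t=\frac1n\sum_{i=1}^nK_h(T_i-t)\lambda(X_i,V_i)\{Y_i-\gamma(T_i,X_i,V_i)\}+o_p\big((nh)^{-1/2}\big),$$
*and $\sqrt{nh/\hat{\mathsf V}_t}\,(\check\beta_t-\beta_t)\to_d\mathcal N(0,1)$.*

The leading term is first-order equivalent to that of Colangelo and Lee (2023, Theorem 3.1) under undersmoothing, with $(X,V)$ as observed controls. The additional remainder $e_F^2/h$ is the term that produces the rates in Theorem 3.2.

## 5 Conclusion and outlook

An unknown control variable changes the rate only below an explicit smoothness threshold. Reaching that threshold requires more than an accuracy guarantee for the fitted first stage. Our estimator obtains the extra information from units with nearly equal instruments.

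The exact rates are proved without included controls and with known smoothness orders. Theorem 3.1 also requires $\kappa\ge4\alpha$, $\alpha_T\le s+1$, and an instrument density as smooth as the first stage. We do not know the rate outside these conditions, and we do not derive a limit distribution for the estimator based on (2.5).

## References

Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Blundell, R. and J. L. Powell (2003). Endogeneity in nonparametric and semiparametric regression models. In *Advances in Economics and Econometrics*, Vol. II. Cambridge University Press.

Bonvini, M. and E. H. Kennedy (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Colangelo, K. and Y.-Y. Lee (2023). Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036.

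Escanciano, J. C. and T. Pérez-Izquierdo (2026). Automatic locally robust GMM with machine-learning-generated regressors. arXiv:2301.10643.

Hahn, J. and G. Ridder (2013). Asymptotic variance of semiparametric estimators with generated regressors. *Econometrica* 81, 315–340.

Imbens, G. W. and W. K. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77, 1481–1512.

Kerkyacharian, G. and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* 24, 485–507.

Lee, Y.-Y. (2018). Partial mean processes with generated regressors: Continuous treatment effects and nonseparable models. arXiv:1811.00157.

Mammen, E., C. Rothe and M. Schienle (2012). Nonparametric regression with nonparametrically generated covariates. *Annals of Statistics* 40, 1132–1170.

Newey, W. K., J. L. Powell and F. Vella (1999). Nonparametric estimation of triangular simultaneous equations models. *Econometrica* 67, 565–603.

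Powell, J. L., J. H. Stock and T. M. Stoker (1989). Semiparametric estimation of index coefficients. *Econometrica* 57, 1403–1430.

Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Shen, Y., C. Gao, D. Witten and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48, 3589–3618.

Sunada, K. (2026). Closed-form estimation and uniform inference in additively separable triangular models with a nonseparable first stage. arXiv:2608.22605.

## Appendix: Proofs of Results

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $L$ or the distribution.

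**Proof of Lemma 1:** (a) The function $\mathcal K_k$ is a sum of boundedly many terms $\pm\int\prod_u\Pi_{m_u}(z,z_u)dz$. In each term, either at most two of the $m_u$ equal $k$, or at most three equal $k'$, and the rest equal $k_0$. Since $\Pi_m$ is a projection kernel, the squared norm of such a term on $Q^\kappa$ is $\int_Q\int_Q\prod_u\Pi_{m_u}(z,z')\,dz\,dz'$. We have $|\Pi_m|\le Cm$, and $\Pi_m(z,z')=0$ unless $z$ and $z'$ share an $m$-cube. The squared norm is therefore at most
$$Ck_0^{-1}\prod_um_u\big/\max_um_u\le Ck\,k_0^{\kappa-3}.$$

(b) Normalize $\|f_u\|_\alpha\le1$. For $m\ge k_0$, put $A_u=P_{k_0}f_u$, $D_u=P_mf_u-A_u$ and $E_u=f_u-P_mf_u$. By Taylor's theorem and the equivalence of norms on polynomials, on each $m$-cube the derivatives of $E_u$ of order $i\le\alpha$ are bounded by $Cm^{-(\alpha-i)/d}$. Hence those of $D_u$ are bounded by $Ck_0^{-(\alpha-i)/d}$, and those of $A_u$ by $C$.

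Expand
$$\prod_uf_u=\sum_S\prod_{u\in S}(f_u-A_u)\prod_{u\notin S}A_u.$$
The sets with $|S|\ge4$ contribute at most $Ck_0^{-1-4\rho}\le Ck_0^{-1}k^{-2\rho}$ to the integral. For $|S|\le3$, take $m=k_S$ and write $f_u-A_u=D_u+E_u$. The kernel reproduces exactly the terms with no factor $E_u$.

Put $c_S=k_0^{-\rho}$ if $|S|=3$, and $c_S=1$ otherwise. A term with at least two factors $E_u$ contributes at most $Ck_0^{-1}m^{-2\rho}c_S$. A term with exactly one has the form $\int_QE_uG$. By Leibniz's rule, the derivatives of $G$ of order $\alpha$ are bounded by $Cc_S$ on each $m$-cube. Orthogonality gives
$$\Big|\int_QE_uG\Big|=\Big|\int_QE_u(G-P_mG)\Big|\le Ck_0^{-1}\|E_u\|_\infty\,m^{-\rho}c_S,\tag{A.1}$$
which is of the same order. Finally, $k'^{-2\rho}k_0^{-\rho}\le k^{-\rho}k_0^{-2\rho}\le k^{-2\rho}$, so $m^{-2\rho}c_S\le k^{-2\rho}$ in every case.

(c) Normalize $\|f_{u_0}\|_\infty\le1$. Every factor with index $u_0$ is then bounded by $C$. The sets with $|S|\ge4$ contribute at most $Ck_0^{-1-3\rho}$. For $|S|\le3$, a term containing some $E_u$ with $u\ne u_0$ contributes at most $Ck_0^{-1}m^{-\rho}c_S$. If $E_{u_0}$ is the only such factor, (A.1) gives the same bound. Both $k_0^{-3\rho}$ and $m^{-\rho}c_S$ are at most $k^{-\rho}$. $\square$

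**Proof of Lemma 2:** For large $n$, $Lh^{s/\kappa}\le b\le2Lh^{s/\kappa}$, and $h/b\to0$. Enlarge $\eta_n$ so that $\eta_n\ge\max\{Mh/b,h^{1/4}\}$. When $|T-t|\le h$, we have $|V-W|\le2\eta_nb+D$. If also $W\in I_j$, then $|V-v_j|\le2b+D$. We repeatedly use $\mathbb E[K_h(T-t)|Z]\le M$.

*Invertibility of $G_j$.* Let $\mathcal D=\{D\le\eta_nb\}$, so that $P(\mathcal D^c)\le h^{s+1}/(\eta_nb)^2$. Where the integrand of $G_j$ is nonzero, $|q_j(T,V)|\le C(1+D^2b^{1-\kappa})$. Since $b^3\ge b^\kappa\ge h^s$, the contribution of $\mathcal D^c$ to $G_j$ is at most
$$Cb^{-1}\{P(\mathcal D^c)+h^{s+1}b^{1-\kappa}\}\le Ch/\eta_n^2\to0.$$

On $\mathcal D$, $V$ lies within $b$ of $I_j$ and $|q_j(T,W)-q_j(T,V)|\le C\eta_n$. By the upper bound in Assumption 2.1(c), replacing $q_j(T,W)$ with $q_j(T,V)$ changes this part of $G_j$ by $O(\eta_n)$.

Let $I_j^\circ$ be the middle half of $I_j$. On $\mathcal D\cap\{|T-t|\le h\}$, $V\in I_j^\circ$ implies $W\in I_j$. So for every unit vector $x$, uniformly in $j$,
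$$x'G_jx\ge cb^{-1}\mathbb E\big[\mathbf 1\{V\in I_j^\circ\}K_h(T-t)(x'q_j(T,V))^2\big]-o(1)\ge c_*>0.$$
The last step uses the lower bound in Assumption 2.1(c) and the linear independence of the monomials. Thus $\|G_j^{-1}\|\le1/c_*$.

*Approximation.* Let $\theta_j$ have entries $h^ib^l\partial_\tau^i\partial_v^l\gamma(t,v_j)/(i!\,l!)$. Taylor expansion in $\tau$ and then in $v$ gives, for $|\tau-t|\le h$,
$$|\gamma(\tau,v)-q_j(\tau,v)'\theta_j|\le C(h^s+|v-v_j|^\kappa).$$
Since $\mathbb E[Y|T,Z]=\gamma(T,V)$ and $\mathbb ED^\kappa\le h^{s+1}$,
$$\Big|\beta_t-b\sum_je'\theta_j\Big|+b\sum_j|y_j-G_j\theta_j|\le Cb^\kappa.\tag{A.2}$$

*Estimation error.* Put $\zeta_j=\hat y_j-\hat G_j\theta_j$ and $\tilde\zeta_j=\zeta_j-\mathbb E\zeta_j$. As polynomials in $(T-t)/h$ and $V$, the entries of $q_j(T,V)$ have coefficients at most $Cb^{1-\kappa}$, while $q_j(T,V)'\theta_j$ has coefficients at most $C$. Apply (ii) and (A.2), and use $\sum_j\nu(I_j)\le C_0$. This gives
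$$\sum_j\mathbb E\|\hat G_j-G_j\|^2\le\frac{Ch^{2s}}{b^{2\kappa}}\le CL^{-2\kappa},\qquad
b\sum_j|\mathbb E\zeta_j|\le Cb^\kappa,\qquad
b^2\sum_j\mathbb E|\tilde\zeta_j|^2\le Ch^{2s}.$$

By linearity, $\Xi=b\sum_je'G_j^{-1}\tilde\zeta_j$ is a sum of boundedly many centered statistics $\hat m(a)$ with $|a|\le C$. Hence $\mathbb E\Xi^2\le Ch^{2s}$.

With probability at least $1-CL^{-2\kappa}$, we have $\sum_j\|\hat G_j-G_j\|^2\le c_*^2/4$. On this event, $\|\hat G_j^{-1}\|\le C$ and $\|\hat G_j^{-1}-G_j^{-1}\|\le C\|\hat G_j-G_j\|$. Now $\hat\beta_t-\beta_t=b\sum_je'\hat G_j^{-1}\zeta_j+O(b^\kappa)$, so the Cauchy–Schwarz inequality yields
$$|\hat\beta_t-\beta_t|\le Cb^\kappa+|\Xi|+Cb\Big(\sum_j|\tilde\zeta_j|^2\Big)^{1/2}.$$
Chebyshev's inequality completes the proof. $\square$

**Least favorable distributions:** The lower bounds share one construction. It gives two models with different values of $\beta_t$ that no single observation can distinguish.

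Take $t=0$, let $Z$ be uniform, and write $u=\tau+4-8z_1$. Fix the following $C^\infty$ functions:

- a distribution function $F_0$ with $F_0'>0$ exactly on $(-1,2)$ and $F_0(u)=u$ on $[1/8,7/8]$;
- a function $0\le\pi\le1$, supported in $(1/8,7/8)$ and equal to one on $[1/4,3/4]$;
- a nondecreasing $\gamma^\circ$, equal to $1/3$ below $2/5$ and to $2/3$ above $3/5$;
- a function $\omega$, supported in $[-1,1]$, with $\omega(0)=\omega'(0)=1$;
- a function $\varpi$, supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$.

For an integer $N$ and independent $\vartheta_x$ uniform on $[0,2\pi]$, define the random function
$$\xi(z)=\cos\Big(\sum_{x\in\mathbb Z^d}\vartheta_x\,\varpi(Nz-x)\Big).$$
At every $z$, at least one coefficient $\varpi(Nz-x)$ equals one. Thus $\xi(z)$ has the same law at every $z$, namely that of the cosine $\xi_*$ of a uniform angle. It has mean zero and variance $1/2$. Values of $\xi$ on sets separated by $2/N$ in the maximum norm are independent. The derivatives of $\xi$ of order $i$ are bounded by $CN^i$.

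Let $H\to0$ and $A\le c_1H^{(s+1)/2}$. Each of $B_0(\tau)$ and $B_1(\tau)$ will be one of $0$, $A\omega(\tau/H)$ and $A\{1\pm\omega(\tau/H)\}$. Suppose that $c_1$ and $A\|\partial_{z_1}\xi\|_\infty$ are below a small constant. Define
$$(S_B\gamma)(\tau,v)=\mathbb E\big[\gamma(\tau,v+\xi_*B(\tau))\{1+\xi_*B'(\tau)\}\big].$$
Under hypothesis $\iota\in\{0,1\}$, draw $\xi$ once and set
$$F_\iota(\tau|z)=F_0(u)+\xi(z)B_\iota(\tau)\pi(u),\qquad\gamma_\iota=S_{B_{1-\iota}}\gamma^\circ.$$
Let $T=F_\iota^{-1}(V|Z)$ and $Y=\mathbf 1\{U\le\gamma_\iota(T,V)\}$, where $U$ and $V$ are independent uniform variables, independent of $Z$. Here $\varepsilon=(U,V)$. We verify three facts.

*(F1) Assumption 2.1 holds for every realization of $\xi$.* On the support of $\pi$, $f\in[1/2,2]$ and $-\partial_{z_1}F_\iota\in[4,16]$. Elsewhere $f=F_0'(u)$ and $-\partial_{z_1}F_\iota=8F_0'(u)$. Given the other instruments, $(T,V)$ has density $f/|\partial_{z_1}F_\iota|\in[1/32,1/2]$ on $\mathcal T\times(0,1)$.

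Since $\mathbb E\xi_*=0$, Taylor's formula gives
$$S_B\gamma^\circ-\gamma^\circ=B^2R_1(B,v)+BB'R_2(B,v)$$
for fixed smooth functions $R_1$ and $R_2$. Therefore
$$|\partial_\tau^i\partial_v^l(\gamma_\iota-\gamma^\circ)|\le CA^2H^{-1-i}.\tag{A.3}$$
This proves part (d), and shows that $\gamma_\iota\in[1/4,3/4]$ for large $n$.

*(F2) The values of $\beta_t$ do not depend on $\xi$, and they differ by $|B_0B_0'-B_1B_1'|(0)/6$.* For small $x$, $\int_0^1\gamma^\circ(v+x)dv=\int_0^1\gamma^\circ(v)dv+x/3$. Hence $\int_0^1S_B\gamma^\circ dv=\int_0^1\gamma^\circ dv+BB'/6$.

*(F3) After averaging over $\xi$, the law of one observation given $Z=z$ does not depend on $\iota$.* The averaged density of $T$ is $F_0'(u)$. If $u\in[1/3,2/3]$, the averaged density of $(Y=1,T=\tau)$ is $(S_{B_\iota}S_{B_{1-\iota}}\gamma^\circ)(\tau,u)$. For fixed $\tau$ the two operators are convolutions in $v$, so they commute. For other $u$, $\gamma_\iota(\tau,F_\iota)=\gamma^\circ(F_0(u))$, and the averaged density is $\gamma^\circ(F_0(u))F_0'(u)$.

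We use Le Cam's method in the following form. If the two averaged laws of the sample are within $1/2$ in total variation, then every estimator errs by at least half the difference in $\beta_t$ with probability at least $1/4$ under some distribution in the model.

The oracle lower bound follows in both theorems by taking $F=F_0(u)$ and comparing $\gamma^\circ$ with $\gamma^\circ+c_1H^s\omega(\tau/H)$, for $H=n^{-1/(2s+1)}$. The Kullback–Leibler divergence of the samples is at most $Cc_1^2$, and the values of $\beta_t$ differ by $c_1H^s$.

**Proof of Theorem 3.1:**

*Upper bound.* We verify the conditions of Lemma 2 given the first half-sample. The Chernoff and Hoeffding inequalities give
$$\sup_z|W(z)-F(t|z)|\le C(\log n/n)^{1/(d+2)}$$
with probability tending to one, uniformly over $\mathcal P$. The second exponent in (1.1) is at most $4\sigma\alpha/\{(\sigma+1)(d+2)\}$, which is less than $\kappa/(d+2)$. The error is therefore $o(b)$, and condition (i) holds with $D=0$.

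For condition (ii), let $\psi$ be supported in $[t-H,t+H]$, with $|\psi|\le C/H$ and $|\psi'|\le C/H^2$. Every function in (2.5) has this form, because the moments of $\psi_i$ in the variable $(\tau-t)/H$ are bounded. Let $m(a,\psi)$ denote (2.2) with $\psi$ in place of $\psi_i$. We claim that
$$\operatorname{var}\mathbb U_k(a,\psi)\le\frac{Ck}{n^2H}\int a(W)^2dz,\tag{A.4}$$
$$|\mathbb E\mathbb U_k(a,\psi)-m(a,\psi)|\le\frac{Ck^{-2\rho}}H\int|a(W)|\,dz.\tag{A.5}$$
If $\alpha_T\ge2$ and $\psi$ is orthogonal to polynomials of degree at most $\kappa s$, we also claim that
$$|\mathbb E\mathbb U_k(a,\psi)-m(a,\psi)|\le Ck^{-\rho}H^{\alpha_T-1}\int|a(W)|\,dz.\tag{A.6}$$

To prove (A.4), let $\Phi$ be the kernel (2.4), and let $O_S$ collect the observations with indices in $S$. Hoeffding's variance formula gives
$$\operatorname{var}\mathbb U_k\le C\sum_{S\ne\emptyset}n^{-|S|}\,\mathbb E\big(\mathbb E[\Phi|O_S]\big)^2.$$
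The kernel vanishes unless all its instruments share a $k_0$-cube. By the Cauchy–Schwarz inequality, each expectation on the right is at most $(M/k_0)^{\kappa-|S|}\mathbb E\Phi^2$. Thus $\operatorname{var}\mathbb U_k\le Cn^{-\kappa}\mathbb E\Phi^2$. Since $f\le M$, we have $\mathbb E[\varphi^2|Z_1,\dots,Z_\kappa]\le C/H$. As $W$ is constant on $k_0$-cubes, Lemma 1(a) gives (A.4).

For the bias with $R=V^l$, note that
$$\mathbb E[\varphi|Z_1,\dots,Z_\kappa]=-\frac1{l+1}\int\psi'(\tau)\prod_{u\le l+1}F(\tau|Z_u)\,d\tau.$$
Write $F_\tau=F(\tau|\cdot)$, and let $a_Q$ be the value of $a(W)$ on $Q$. By (2.1), the bias equals
$$-\frac1{l+1}\sum_Qa_Q\int\psi'(\tau)\,\mathcal E_Q(pF_\tau,\dots,pF_\tau,p,\dots,p)\,d\tau,$$
with $l+1$ arguments $pF_\tau$. Lemma 1(b) and $\int|\psi'|\le C/H$ give (A.5).

For (A.6), let $\bar F_\tau$ be the polynomial in $\tau$ that interpolates $F_\tau$ at $\alpha_T$ equally spaced points of $[t-H,t+H]$. On this interval, $\|\bar F_\tau\|_\alpha\le C$ and $\|F_\tau-\bar F_\tau\|_\infty\le CH^{\alpha_T}$. Replace $F_\tau$ by $\bar F_\tau$ one argument at a time. By Lemma 1(c), $\mathcal E_Q$ changes by at most $Ck_0^{-1}k^{-\rho}H^{\alpha_T}$. What remains is a polynomial in $\tau$ of degree at most $\kappa s$, whose integral against $\psi'$ is zero. This proves (A.6).

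For $R=Y$, the bias is $\sum_Qa_Q\mathcal E_Q(pg_\psi,p,\dots,p)$, where
$$g_\psi=\int\psi(\tau)\gamma(\tau,F_\tau)f(\tau|\cdot)\,d\tau=-\int\big\{\psi'(\tau)\Gamma(\tau,F_\tau)+\psi(\tau)(\partial_\tau\Gamma)(\tau,F_\tau)\big\}d\tau$$
and $\Gamma(\tau,v)=\int_0^v\gamma(\tau,w)dw$. The second expression gives $\|g_\psi\|_\alpha\le C/H$, so Lemma 1(b) yields (A.5). In the first expression, $\gamma(\tau,F_\tau)f(\tau|\cdot)$ has $\alpha_T-1\le s$ bounded derivatives in $\tau$. Orthogonality then gives $\|g_\psi\|_\infty\le CH^{\alpha_T-1}$, and Lemma 1(c) yields (A.6).

It remains to sum over the terms of (2.5). By (A.4), their standard deviations add up to at most $(\int a(W)^2dz)^{1/2}$ times
$$C\sum_{h\le H\le H_*}\big\{(nH)^{-1/2}+r_n(H/H_*)^{1/2}\big\}\le Cr_n.$$
Put $k_*=n^2r_n^2H_*$. Since $H_*^\sigma\asymp r_n$, definition (1.1) implies $k_*^{-2\rho}\le CH_*^{\sigma+1}$. By (A.5), the first term of (2.5) has bias at most $Cr_n\int|a(W)|dz$.

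The other terms are present only when $\sigma=2\alpha_T-1$, $\alpha_T\ge2$ and $\rho<1/2$. By (A.6), their biases add up to at most $\int|a(W)|dz$ times
$$Ck_*^{-\rho}H_*^{\alpha_T-1}\sum_{H\le H_*}(H/H_*)^{\alpha_T-1-2\rho}\le CH_*^\sigma\le Cr_n.$$
Since $r_n=h^s$, condition (ii) holds with $\nu$ a constant multiple of the image of Lebesgue measure under $W$. Lemma 2 with $L$ large gives $\mathfrak R_n(\mathcal P)\lesssim r_n$.

*Lower bound.* We may assume that the second term in (1.1) is the larger one. In the construction above, take
$$H=r_n^{1/\sigma},\qquad A=c_1H^{(\sigma+1)/2},\qquad N=\big\lceil(C_1n^2H^{2\sigma+1})^{1/d}\big\rceil,\qquad B_\iota=A\{1+(-1)^\iota\omega(\tau/H)\}.$$
We first choose $C_1$ large and then $c_1$ small. Since $r_n\ge n^{-\sigma/(2\sigma+1)}$, we have $N^d\ge C_1n$. Moreover, $AN^\alpha\le Cc_1C_1^\rho$ and $AH^{-\alpha_T}\le c_1$.

A derivative of $F_\iota-F_0(u)$ of order $i$ in $\tau$ and $j$ in $z$ is $O(AH^{-i}N^j)$. It is therefore bounded whenever $i/\alpha_T+j/\alpha\le1$. So Assumption 2.2 holds and (F1) applies. By (F2), the values of $\beta_t$ differ by $A^2/(3H)\asymp r_n$.

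Condition on the instruments, and join two observations if their instruments are within $2/N$ in the maximum norm. Under each hypothesis, the averaged law of the sample is a product over the connected components of this graph. By (F3), isolated observations have identical laws.

Consider a component with $m\ge2$ observations. Let $P_\circ$ be the law given by $F_0$ and $\gamma^\circ$. Given $\xi$, let $L_\iota\in[1/2,2]$ be the likelihood ratio of one observation with respect to $P_\circ$. Put $\mathbf 1_H=\mathbf 1\{|T|\le H\}$.

When $|T|>H$, $L_0=L_1=1+O(A)$. When $|T|\le H$, (A.3) gives
$$L_\iota=1+\xi(Z)\{B_\iota'\pi+B_\iota\pi'+B_\iota\pi\varsigma\}+O(A^2/H),$$
where $\varsigma$ is the bounded derivative in $v$ of the Bernoulli log-likelihood under $\gamma^\circ$. We can therefore write
$$L_\iota=1+\mathsf a+(-1)^\iota\xi(Z)\,\mathsf b+\mathsf r_\iota,\qquad|\mathsf a|\le CA,\quad|\mathsf b|\le C\frac AH\mathbf 1_H,\quad|\mathsf r_\iota|\le C\frac{A^2}H\mathbf 1_H.$$
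Here $\mathsf a$ does not depend on $\iota$, and $\mathsf b$ depends on neither $\iota$ nor $\xi$.

Let $\Lambda_\iota$ be the product of these $m$ ratios, averaged over $\xi$. Expand it into $4^m$ terms and consider $\Lambda_0-\Lambda_1$.

- Terms with no factor $\mathsf r_\iota$ and an even number of factors $\mathsf b$ cancel.
- A term whose only nonconstant factor is a single $\xi\mathsf b$ has mean zero.
- A term containing $\mathsf r_\iota$, or both $\mathsf a$ and $\mathsf b$, has squared $L_2(P_\circ)$ norm at most $CA^4/H$.
- A term containing three factors $\mathsf b$ has squared norm at most $CA^6/H^3\le CA^4/H$.

Since $\Lambda_\iota\ge2^{-m}$, the squared Hellinger distance for this component is at most $C^mA^4/H$.

Counting spanning trees, the expected number of components of size $m$ is at most
$$\binom nm m^{m-2}(C/N^d)^{m-1}\le n(Cn/N^d)^{m-1}.$$
Squared Hellinger distance is subadditive over products. For $C_1$ large, the squared distance between the two averaged laws of the sample is thus at most
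$$\frac{A^4}H\sum_{m\ge2}C^mn\Big(\frac{Cn}{N^d}\Big)^{m-1}\le\frac{CA^4n^2}{HN^d}\le Cc_1^4.$$
For $c_1$ small, Le Cam's method gives $\mathfrak R_n(\mathcal P)\gtrsim r_n$. The threshold follows by comparing the two exponents in (1.1). $\square$

**Proof of Theorem 3.2:**

*Upper bounds.* Take $h=\max\{n^{-1/(2s+1)},\delta^{2/(s+1)}\}$ for the partial norm, and $h=\max\{n^{-1/(2s+1)},\delta^{2/(s+2)}\}$ for the integrated norm. With $\bar\Delta$ as in Section 4, $\mathbb E\bar\Delta^2\le h^{s+1}$ in both cases. Since $|W-F(t|Z)|\le Mh+\bar\Delta$, condition (i) of Lemma 2 holds with $D=\bar\Delta$.

For $R=V^l$, Taylor's formula and (2.1) give
$$\big|\mathbb E[\varphi|Z]-\mathbb E[\psi_i(T)V^l|Z]\big|\le C\int|\psi_i'|\Delta^2d\tau\le C\bar\Delta^2/h.$$
Replacing $\hat F(\tau|Z)$ by $F(t|Z)$ in (2.3) changes $\varphi$ by at most $C(1+\bar\Delta/h)$ and turns it into $\psi_i(T)F(t|Z)^l$. Hence $\mathbb E[\varphi^2|Z]\le C(h^{-1}+\bar\Delta^2h^{-2})$.

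For $R=Y$, the bias is zero and the same bound on the second moment holds. Since $(nh)^{-1}\le h^{2s}$, condition (ii) holds with
$$\nu(I)=C\,\mathbb E\big[\mathbf 1\{W\in I\}(1+\bar\Delta^2h^{-s-1})\big].$$
Lemma 2 gives the rate $h^s$.

*Lower bounds.* Let $\hat F=F_0(u)$, $B_0=0$, $B_1=A\omega(\tau/H)$ and $A=c_1H^{(s+1)/2}$. Construct $\xi$ from the coordinate $z_2$ alone, so that $\partial_{z_1}\xi=0$ for every $N$.

The error of $\hat F$ is at most $CA$ everywhere, and it vanishes for $|\tau|>H$. For $c_1$ small, the pairs belong to $\mathcal P_{\rm par}(\delta)$ when $H=\delta^{2/(s+1)}$, and to $\mathcal P_{\rm int}(\delta)$ when $H=\delta^{2/(s+2)}$.

Take $N$ so large that, with probability at least $1/2$, the sampled values of $z_2$ are separated by more than $2/N$. By (F3), the averaged laws of the sample are then within $1/2$ in total variation. By (F2), the values of $\beta_t$ differ by $c_1^2H^s/6$. Le Cam's method and the oracle lower bound complete the proof. $\square$

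**Proof of Theorem 4.1:** Fix a fold and condition on the observations outside it. Write $K_h=K_h(T-t)$, $\gamma_T=\gamma(T,X,V)$ and $\gamma_t=\gamma(t,X,V)$. Evaluate $\hat\gamma$ and $\lambda$ at $(X,V)$, and put $\phi^*=K_h\lambda(Y-\gamma_T)$.

Let $-\Upsilon$ be the integral in the definition of $\hat\phi$. Integration by parts gives
$$\mathbb E[K_h\hat\gamma|Z]=-\int K_h'(\tau-t)\hat\Gamma(X,F(\tau|Z))\,d\tau.$$
Since $|\partial_v\hat\gamma|\le M$, the two calculations in the preceding proof yield
$$|\mathbb E[\Upsilon-K_h\hat\gamma|Z]|\le C\bar\Delta^2/h,\qquad|\Upsilon-K_h\hat\gamma|\le C(1+\bar\Delta/h).$$

As $V$ is uniform and independent of $X$, $\mathbb E\hat\Gamma(X,1)=\mathbb E\hat\gamma$. Therefore
$$
\begin{aligned}
\mathbb E\hat\phi-\beta_t={}&\mathbb E[(\hat\lambda-\lambda)K_h(\gamma_T-\hat\gamma)]+\mathbb E[\lambda K_h(\gamma_T-\gamma_t)]\\
&+\mathbb E[(\lambda K_h-1)(\gamma_t-\hat\gamma)]+O(e_F^2/h).
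\end{aligned}
$$
The first term is $O(e_\lambda(e_\gamma+h))$ by the Cauchy–Schwarz inequality. The second is $O(h^2)$ by Assumption 4.1(c) and the symmetry of $K$. The third is $O(he_\gamma)$, because $\mathbb E[\lambda K_h|X,V]=1+O(h)$. The bias is thus $o_p((nh)^{-1/2})$. Moreover,
$$h\,\mathbb E(\hat\phi-\phi^*)^2\le C\big(h+e_F^2/h+e_\gamma^2+e_\lambda^2\big)=o_p(1).\tag{A.7}$$
Since $\mathbb E\phi^*=0$, the conditional Chebyshev inequality, summed over folds, gives the stated expansion.

The quantity $\mathsf V_h=h\,\mathbb E\phi^{*2}$ is bounded above and away from zero, and $|\phi^*|\le C/h$. Lyapunov's theorem applies because $nh\to\infty$. The sample mean of $h\phi^{*2}$ has variance $O(1/(nh))$. Together with (A.7), Markov's inequality and $h\check\beta_t^2=o_p(1)$, this gives $\hat{\mathsf V}_t/\mathsf V_h\to_p1$. $\square$
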